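# Optimal Bounds on the Disagreement of Labeling Rules under Generalized Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Generalized Label Shift (GLS), both the class proportions and the class-conditional distributions change across domains. A standard generalization bound then contains the expected disagreement $\beta^*$ between the source and target labeling rules. For two classes, Luo and Ren bounded $\beta^*$ by a sum of conditional, marginal and label discrepancies, and deduced an advantage of conditional adaptation over covariate adaptation. We determine the best possible bound of this kind in total variation, for any number of classes. First, we prove a closed-form bound that is attained in the worst case and is exact to first order at every regular source. Second, we prescribe the priors and constrain every class-wise discrepancy, the marginal discrepancy and every inter-class overlap. We show that the largest possible $\beta^*$ is then given by an explicit convex program of polynomial size. Finally, we prove that conditional invariance keeps $\beta^*$ at or below the label discrepancy for all conditional distributions if and only if the importance weights take at most two values.

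## 1 Introduction

A model is often trained in one environment and used in another. Dataset shift theory asks how much accuracy is lost in this transfer, and which differences between the environments are responsible. The answer guides Unsupervised Domain Adaptation, where labels are available only on the source domain. Let $X$ be the covariate and $Y$ the label. Three descriptions of the shift are in common use.

**(I)** Covariate shift changes $P_X$ and preserves the labeling rule $P_{Y|X}$. It motivates transformations $Z=G(X)$ that align the marginal distributions [2].

**(II)** Label shift changes $P_Y$ and preserves $P_{X|Y}$ [4], [5]. The labeling rule then changes too. The bound of Zhao *et al.* [3] accounts for this through the expected disagreement $\beta^*$ between the two rules.

**(III)** GLS allows both $P_Y$ and $P_{X|Y}$ to change [5], [6]. For binary labels, the main theorem of Luo and Ren [1, Thm. 1] states that
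$$\beta^*\le \eta D_1(P^s_{X|y_2}\|P^t_{X|y_2})+D_2(P^{\tilde s}_X\|P^t_X)+\delta_0 D_3(P^s_Y\|P^t_Y).\tag{1}$$
Here $P^{\tilde s}$ is the source adjusted to the target prior, $\eta$ is the smaller of the two priors of $y_2$, the $D_i$ are statistical distances, and $\delta_0$ depends on the conditional distributions. Their Corollary 1 concludes that conditional invariance gives a smaller $\beta^*$ than marginal invariance.

Two questions remain. First, how large can $\beta^*$ actually be when the discrepancies are given? Second, do the bound and the comparison survive with more than two classes, as in the benchmarks of [1]? We answer both for total variation. Our contributions are as follows.

- We prove a bound for any number of classes whose linear relaxation already implies (1). It is attained in the worst case and is first-order exact at every regular source (Theorems 1 and 2).
- We find the optimal coefficient of the label discrepancy for each source. We also characterize the priors for which the comparison in [1] extends (Theorem 3).
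- We determine the exact maximum of $\beta^*$ for arbitrary priors and arbitrary budgets on the transfer and decision uncertainties. This problem ranges over all measurable spaces, and it reduces to a convex program with $O(c^3)$ variables for $c$ classes (Theorem 4).

## 2 Related Works

### 2.1 Dataset Shift Correction

**Covariate Adaptation.** The bound of Ben-David *et al.* [2] contains the optimal joint risk, which Zhao *et al.* [3] replaced by $\beta^*$. Chen and Xia [11] recently measured the change of labeling rule by a different quantity, based on optimal transport.

**Conditional Adaptation.** Tachet des Combes *et al.* [6] split the risk gap into a label term and a conditional term. Wasserstein bounds appear in [8], [9], and bounds for unequal label spaces in [10]. In later work, Luo and Ren [7] bounded the risk gap by a multiple of a quantity $u$, the sum of the label discrepancy and an average conditional discrepancy. Since $u$ dominates the joint total variation, the triangle inequality gives $\beta^*\le2u$. These works concern risks and do not determine the extremal values of $\beta^*$.

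### 2.2 Stability of Labeling Rules

**Posterior Stability.** For pure label shift, McDonald and Yüksel [12, Lemma 3.2] bounded the expected distance between posteriors by $1+\kappa$ times the distance between priors. Here $\kappa$ is the largest total variation between two conditional distributions. They also gave a three-state example in which one of the two expectations exceeds the prior distance. With two states this cannot happen; see [13] for a general result under order assumptions.

**Information Design.** Splitting an observation into simpler ones is the basic device of Bayesian persuasion [14]. With heterogeneous priors, Alonso and Câmara [15] found optimal signals that involve at most two states, for a different objective. Our proof of Theorem 4 borrows this idea, in the classical form of decomposing a centered distribution into centered two-point distributions. The reduction to pairs of classes in Proposition 1 follows Dobrushin [16].

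## 3 Theoretical Insight

We first define the uncertainty terms. We then state the bound and its optimality, and finally compare the two kinds of adaptation. All proofs are in the Appendix.

### 3.1 Uncertainty in Total Variation

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and let $e_y$ be the standard basis vectors of $\mathbb R^c$. The source and target priors are $p$ and $q$. The conditional distributions $K^s_y,K^t_y$ have densities $k^s_y,k^t_y$ with respect to a measure $\mu$, which we omit from integrals. A class absent from one domain is assigned the conditional distribution it has in the other. We write $\mathrm{TV}$ for half the $L^1$ distance.

The joint densities of the source, the adjusted source and the target are
$$a_y=p_yk^s_y,\qquad \tilde a_y=q_yk^s_y,\qquad b_y=q_yk^t_y .$$
Their sums over $y$ are $A,\tilde A,B$. *Labeling rules* are measurable maps $f_s,f_t$ into the probability simplex such that $a=Af_s$ and $b=Bf_t$. Each is arbitrary where its marginal density vanishes. Put
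$$\beta_s=\mathbb E_s\mathrm{TV}(f_s,f_t),\qquad \beta_t=\mathbb E_t\mathrm{TV}(f_s,f_t),\qquad \beta^*=\min\{\beta_s,\beta_t\}.$$
For $c=2$ this is the quantity in (1). We measure the two uncertainties of [1] in total variation.

- **Transfer uncertainty.** Let $\tau_y=\mathrm{TV}(K^s_y,K^t_y)$, and let
$$\tau=\sum_yq_y\tau_y,\qquad \underline\tau=\sum_y\min\{p_y,q_y\}\tau_y,\qquad \rho=\mathrm{TV}(P^{\tilde s}_X,P^t_X).$$
Since $\tau=\mathrm{TV}(\tilde a,b)$, we always have $\rho\le\tau$.
- **Decision uncertainty.** Let $o_{ij}=1-\mathrm{TV}(K^s_i,K^s_j)$ be the overlap of two source classes, and let $\kappa=\max_{i\ne j}(1-o_{ij})$.

The label discrepancy is $d=\mathrm{TV}(p,q)$. Its coefficient is
$$\delta=\frac1{2d}\int\|\tilde a-\tilde Af_s\|_1,$$
with $\delta=0$ if $d=0$. When $p>0$, let $w_y=q_y/p_y$ be the importance weights. Then
$$\delta d=\tfrac12\,\mathbb E_s\big|w_Y-\mathbb E_s[w_Y\mid X]\big|.\tag{2}$$
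Thus $\delta$ measures how poorly the covariate predicts the importance weight. It does not involve the target conditional distributions.

### 3.2 Learning Theory for Any Number of Classes

For a simplex-valued hypothesis $h$, let $\varepsilon_s(h)=\mathbb E_s\mathrm{TV}(h,f_s)$ and $\varepsilon_t(h)=\mathbb E_t\mathrm{TV}(h,f_t)$. As in [3], the triangle inequality gives
$$\varepsilon_t(h)\le\varepsilon_s(h)+\max_{f\in\{f_s,f_t\}}\big|(\mathbb E_t-\mathbb E_s)\mathrm{TV}(h,f)\big|+\beta^*.$$
Hence every bound on $\beta^*$ yields a generalization bound. For $n=1,2$, define
$$\Phi_n(u,v)=u+\frac{v(1-u)}{1-u+nv}\quad(0\le u<1),\qquad \Phi_n(u,v)=1\quad(u\ge1).$$

**Theorem 1.** *Let $\rho'=\min\{\rho+\kappa d,\ \underline\tau+d\}$. For every pair of domains and every choice of labeling rules,*
$$\beta^*\le\min\big\{\Phi_1(\tau+\delta d,\ \rho),\ \Phi_2(\underline\tau+d,\ \rho')\big\}\le\tau+\rho+\delta d.\tag{3}$$

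To compare with (1), let $c=2$. The identity $b_1-\tilde a_1=(B-\tilde A)-(b_2-\tilde a_2)$ gives $q_1\tau_1\le\rho+q_2\tau_2$. Also $q_2\le\eta+d$. Therefore
$$\tau+\rho+\delta d\le 2\eta\tau_2+2\rho+(\delta+2\tau_2)d.$$
The statement in [1] leaves its distances and $\delta_0$ unspecified. The last display is (1) with $L^1$ distances for $D_1,D_2$, total variation for $D_3$, and $\delta_0=\delta+2\tau_2$. Moreover, $\Phi_2(u,u)=2u/(1+u)$ for $u\le1$, so (3) also improves the bound $2u$ that follows from [7].

The next result connects $\delta$ with the decision uncertainty. Define
$$\delta_{ij}=o_{ij}+\int(k^s_i-k^s_j)_+\big(1-f_s(i)\big)+\int(k^s_j-k^s_i)_+\big(1-f_s(j)\big),\qquad \delta^*=\max_{i\ne j}\delta_{ij}.$$

**Proposition 1.** *We have $\delta\le\delta^*\le1+\kappa$. If $p>0$, then also*
$$\delta d\le\sum_{i<j}|w_i-w_j|\max\{p_i,p_j\}\,o_{ij}.\tag{4}$$

So $\delta$ never exceeds the coefficient of [12]. For fixed priors with $p>0$, it tends to $0$ as the classes separate, whereas $1+\kappa$ tends to $2$. Inequality (4) also shows that an overlap matters only between classes with different importance weights.

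Call a source *regular* if $p>0$, its conditional distributions are atomless and mutually absolutely continuous, and $\operatorname{ess\,inf}f_s(y)=0$ for some $y$. Gaussian classes with distinct means and a common nonsingular covariance are an example.

**Theorem 2 (Optimality).** *Let $0\le\rho_0\le\tau_0$. In (a) and (b), let $\ell\ge0$ satisfy $\tau_0+\ell<1$.*

*(a) There are domains with $(\tau,\rho,\delta d)=(\tau_0,\rho_0,\ell)$ and $\beta^*=\Phi_1(\tau_0+\ell,\rho_0)$.*

*(b) There are domains with $(\tau,\underline\tau,\rho,d)=(\tau_0,\tau_0,\rho_0,\ell)$ and $\beta^*=\Phi_2(\tau_0+\ell,\rho_0+\ell)$.*

*Four classes suffice in both cases. In (b), three suffice if $\tau_0=0$, and two suffice if $\ell=0$.*

*(c) Fix any regular source and any prior $q^1$, and let $\ell$ be the value of $\delta d$ at $q^1$. Consider all targets with prior $p+\theta(q^1-p)$, $\tau\le\theta\tau_0$ and $\rho\le\theta\rho_0$. Then, as $\theta\downarrow0$,*
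$$\sup\beta^*=\theta(\tau_0+\rho_0+\ell)+o(\theta).$$

By (a), the first branch of (3) is the smallest bound in terms of $\tau,\rho,\delta d$ that holds for all $c$. By (b), the second branch gives the smallest such bound in terms of $\tau,\rho,d$. By (c), none of the three terms of the linear bound can be reduced at any regular source, even when that source is completely known.

### 3.3 Conditional versus Covariate Adaptation

We now apply the definitions to a representation $Z=G(X)$. If $P^s_Z=P^t_Z$, then $\beta^*=\mathrm{TV}(P^s_{ZY},P^t_{ZY})\ge d$, with equality for constant $G$. A conditionally invariant representation therefore has $\beta^*$ no larger than that of every marginally invariant one exactly when $\beta^*\le d$.

**Theorem 3.** *Assume $p>0$ and $K^s_y=K^t_y$ for all $y$.*

*(a) For every fixed source, $\sup_{q\ne p}\beta^*/d=\delta^*$. If the conditional distributions are mutually absolutely continuous, then $\sup_{p>0}\delta^*$ equals $1$ for $c=2$ and $1+\kappa$ for $c\ge3$.*

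*(b) Fix $q\ne p$. If $w$ takes two values, then $\beta^*\le d$ for all conditional distributions. If $w$ takes at least three values, then $\beta^*>d$ for some conditional distributions on at most three points.*

Thus the binary comparison of [1] extends, for example, to a uniform source and a target that is uniform on a subset of the classes. It does not extend to generic priors when $c\ge3$. Part (a) also shows that, under mutual absolute continuity, a coefficient below $1$ must depend on the priors.

For a concrete case, take $p=(0.2,0.7,0.1)$ and $q=(0.1,0.7,0.2)$. Put class 1 at one point and class 3 at another, and divide class 2 equally between them. Then $d=1/10$, while $\beta^*=4/11-2/9=14/99$. By Theorems 1 and 2(b), the worst case under conditional invariance, over all priors with $c\ge3$ and a given $d<1$, is $2d/(1+d)$.

## 4 The Exact Bound via Discrepancy Optimization

Theorem 1 summarizes the shift by a few averages. We now retain all the class-wise information. Fix $c\ge2$, priors $p>0$ and $q$, and budgets $\bar\tau_y,\bar\rho,\bar o_{ij}\in[0,1]$. A pair of domains, on any measurable space, is *admissible* if it has these priors and
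$$\tau_y\le\bar\tau_y\ \text{ for all }y,\qquad \rho\le\bar\rho,\qquad o_{ij}\le\bar o_{ij}\ \text{ for all }i<j.$$
A budget equal to $1$ imposes no restriction. Zeros in $q$ are allowed, so partial domain adaptation is included.

### 4.1 Types and Links

One unit of a *type* $\sigma=(i,j)$ places source mass $P_\sigma$ on label $i$ and target mass $Q_\sigma$ on label $j$, at the same point. The symbol $0$ stands for no label. The types are as follows.

| Type | Range | $P_\sigma$ | $Q_\sigma$ |
|---|---|---|---|
| $(i,j)$ | $i,j\in\mathcal Y$, $w_i>0$ | $1$ | $w_i$ |
| $(i,0)$ | $i\in\mathcal Y$ | $1$ | $0$ |
| $(0,j)$ | $j\in\mathcal Y$ | $0$ | $1$ |

A type is *diagonal* if $i=j$. A *link* $\lambda$ consists of a sign $\pm$ and an ordered pair of types $\sigma=(i,j)$, $\sigma'=(i',j')$. We require that at least one of the types is diagonal, that $j\ne i'$, and that
$$D_\lambda=Q_\sigma P_{\sigma'}-Q_{\sigma'}P_\sigma>0.$$

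### 4.2 The Convex Program

The variables are nonnegative. Each type has an amount $n_\sigma$, and each link has amounts $u_\lambda,u'_\lambda$ of its two types. Let $m_\sigma$ be the total amount of type $\sigma$, that is, $n_\sigma$ plus its amounts in all links.

A link with $i\notin\{0,i'\}$ makes a *charge* to the pair of classes $\{i,i'\}$. The charge is $u_\lambda/p_i$ if the sign is $+$, and $u'_\lambda/p_{i'}$ if the sign is $-$. Let $\mathcal P$ be the polytope on which the total charge to each pair is at most its overlap budget and
$$\sum_jm_{yj}=p_y,\qquad \sum_iQ_{iy}m_{iy}=q_y\qquad(y\in\mathcal Y),$$
$$m_{yy}\ge p_y(1-\bar\tau_y)\quad(q_y>0),\qquad \sum_jm_{0j}\le\bar\rho.$$

For each link, with the convention $0/0=0$, put
$$A_\lambda=u_\lambda P_\sigma+u'_\lambda P_{\sigma'},\qquad B_\lambda=u_\lambda Q_\sigma+u'_\lambda Q_{\sigma'},\qquad \gamma_\lambda=\mathbf 1_{i=j}\frac{u_\lambda P_\sigma}{A_\lambda}+\mathbf 1_{i'=j'}\frac{u'_\lambda Q_{\sigma'}}{B_\lambda}.$$
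The two objectives are
$$L_s=\sum_{\sigma\text{ diagonal}}P_\sigma n_\sigma+\sum_\lambda A_\lambda\gamma_\lambda,\qquad L_t=\sum_{\sigma\text{ diagonal}}Q_\sigma n_\sigma+\sum_\lambda B_\lambda\gamma_\lambda.$$

**Theorem 4 (Exact bound).** *The functions $L_s$ and $L_t$ are continuous and convex. Over all admissible domains and their labeling rules,*
$$\max\beta^*=1-\min_{\mathcal P}\max\{L_s,L_t\}.\tag{5}$$
*The maximum is attained on a space of $O(c^3)$ points, each of which carries at most two labels in each domain.*

No bound that depends only on the priors and these budgets can improve on (5). In particular, $c=2$ and $\bar\tau_1=\bar o_{12}=1$ give the optimal bound in terms of the priors and the two cross-domain discrepancies of (1).

## 5 Model Analysis

**Complexity.** There are $O(c^2)$ types, at most $c$ of them diagonal, and hence $O(c^3)$ links. By (8) below, each nonlinear term is a nonnegative multiple of a square divided by a nonnegative linear form. So (5) is a second-order cone program of size $O(c^3)$, regardless of the dimension of $X$.

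**Unequal Supports.** A maximizer in Theorem 4 may contain points seen by only one domain, where the other labeling rule is undetermined. Apart from degenerate cases, this freedom does not affect the value.

**Proposition 2.** *Suppose that $q$ has at least two positive entries and that all $\bar o_{ij}>0$. Then (5) is also the supremum over admissible domains with mutually absolutely continuous marginals.*

## 6 Conclusion

We have determined how far two labeling rules can disagree under GLS, for any number of classes. The answer is in closed form for averaged discrepancies, and is given by a convex program for class-wise constraints. The results also identify when the advantage of conditional adaptation found in [1] persists.

These are population results, and their optimality concerns $\beta^*$ rather than the target error of a particular algorithm. Exact analogues for kernel discrepancies remain open.

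## Appendix: Proofs

Define the *agreement* $O(f,f')=\sum_y\min\{f(y),f'(y)\}=1-\mathrm{TV}(f,f')$. It is jointly concave. At each point $x$, define the seminorm
$$N(g)=\tfrac12\Big\|g-\Big(\sum_yg_y\Big)f_s(x)\Big\|_1,\qquad g\in\mathbb R^c.$$
Then $N(a)=0$, $\beta_t=\int N(b)$, and $\delta d=\int N(\tilde a)=\int N(\tilde a-a)$.

### A. Proof of Theorem 1

**Lemma 1.** *If $\mathrm{TV}(a,b)\le u$ and $\mathrm{TV}(A,B)\le v$, then $\beta_t\le\Phi_1(u,v)$ and $(\beta_s+\beta_t)/2\le\Phi_2(u,v)$.*

*Proof.* We may assume $u<1$. Put $\omega=\sum_y\min\{a_y,b_y\}$ and $O=O(f_s,f_t)$. Then
$$\int\omega\ge1-u,\qquad \omega\le\min\{A,B\},\qquad \omega\le\max\{A,B\}\,O.$$
Where $A\le B$, we have $BO\ge\omega$. Where $A>B$, we have $BO\ge\omega B/A\ge\omega^2/(\omega+A-B)$. Together with the symmetric statements, this gives
$$BO\ge\frac{\omega^2}{\omega+(A-B)_+},\qquad (A+B)O\ge\omega+\frac{\omega^2}{\omega+|A-B|}.$$
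For $g\ge0$, Cauchy–Schwarz gives $\int\omega^2/(\omega+g)\ge(\int\omega)^2/(\int\omega+\int g)$. The right side increases with $\int\omega$ and decreases with $\int g$. Hence
$$1-\beta_t\ge\frac{(1-u)^2}{1-u+v},\qquad 2-\beta_s-\beta_t\ge1-u+\frac{(1-u)^2}{1-u+2v}.$$
These are the two claims. ∎

The joint density $a'=\tilde Af_s$ has labeling rule $f_s$ and marginal $\tilde A$. Also
$$\mathrm{TV}(a',b)\le\mathrm{TV}(a',\tilde a)+\mathrm{TV}(\tilde a,b)=\delta d+\tau.$$
Lemma 1 applied to $(a',b)$ gives $\beta_t\le\Phi_1(\tau+\delta d,\rho)\le\tau+\rho+\delta d$.

Next, $\int\min\{a_y,b_y\}\ge\min\{p_y,q_y\}(1-\tau_y)$. Summing over $y$ gives $\mathrm{TV}(A,B)\le\mathrm{TV}(a,b)\le d+\underline\tau$. For $d>0$, the numbers $\pi_{ij}=(q_i-p_i)_+(p_j-q_j)_+/d^2$ sum to one, and
$$\tilde a-a=d\sum_{i\ne j}\pi_{ij}\,(k^s_ie_i-k^s_je_j).\tag{6}$$
Summing the coordinates gives $\mathrm{TV}(A,\tilde A)\le\kappa d$, which also holds for $d=0$. Thus $\mathrm{TV}(A,B)\le\rho'$, and Lemma 1 applied to $(a,b)$ gives the second branch. ∎

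### B. Proof of Proposition 1

Write $k_y=k^s_y$. Where $k_i\ge k_j$, the vector $k_ie_i-k_je_j-(k_i-k_j)f_s$ has sum zero, and only its $i$-th coordinate can be positive. Hence
$$N(k_ie_i-k_je_j)=k_j+(k_i-k_j)(1-f_s(i)).$$
The other case is symmetric, so
$$\int N(k_ie_i-k_je_j)=\delta_{ij}.\tag{7}$$
Now (6) gives $\delta\le\delta^*$. Also $\delta_{ij}\le o_{ij}+2(1-o_{ij})\le1+\kappa$.

For (4), note that $\tilde a=0$ where $A=0$. Elsewhere, $\tilde a_i-\tilde Af_s(i)=\sum_j(w_i-w_j)a_ia_j/A$. Therefore $N(\tilde a)\le\sum_{i<j}|w_i-w_j|a_ia_j/A$. Finally,
$$a_ia_j/A\le\min\{a_i,a_j\}\le\max\{p_i,p_j\}\min\{k_i,k_j\},$$
and integration gives (4). ∎

### C. Proof of Theorem 2

Put $r=(\tau_0-\rho_0)/2$. In (a) and (b), put $\Omega=1-\tau_0-\ell$.

**(a)** Let $\vartheta=\Omega/(\Omega+\rho_0)$, and take the following masses on four points.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
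| $a$ | $\vartheta(\Omega e_1+\rho_0e_2)$ | $(1-\vartheta(1-\ell))e_3$ | $\vartheta re_1$ | $\vartheta re_2$ |
| $\tilde a$ | $\Omega e_1+\rho_0e_2$ | $\ell e_4$ | $re_1$ | $re_2$ |
| $b$ | $\Omega e_1$ | $\rho_0e_2+\ell e_4$ | $re_2$ | $re_1$ |

The conditional distributions of classes 3 and 4 are concentrated at $x_2$, so the middle row is indeed the adjusted source. The last two rows give $\tau=\tau_0$ and $\rho=\rho_0$. The first two give $\delta d=\ell$. The agreement is $\vartheta$ at $x_1$ and zero at every other point of positive mass. Hence
$$1-\beta_s=1-\beta_t=\frac{\Omega^2}{\Omega+\rho_0}=1-\Phi_1(\tau_0+\ell,\rho_0).$$

**(b)** Take the following masses.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $a$ | $\frac\Omega2e_1+\rho_0e_2+\ell e_3$ | $\frac\Omega2e_1$ | $re_1$ | $re_2$ |
| $\tilde a$ | $\frac\Omega2e_1+\rho_0e_2$ | $\frac\Omega2e_1+\ell e_4$ | $re_1$ | $re_2$ |
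| $b$ | $\frac\Omega2e_1$ | $\frac\Omega2e_1+\rho_0e_2+\ell e_4$ | $re_2$ | $re_1$ |

The priors of classes 1 and 2 do not change, and $\tau_3=\tau_4=0$. So $d=\ell$, $\underline\tau=\tau=\tau_0$ and $\rho=\rho_0$. Let $v=\rho_0+\ell$. The agreement is $\Omega/(\Omega+2v)$ on $\{x_1,x_2\}$, which has mass $\Omega+v$ in each domain. The other points contribute nothing. Hence
$$1-\beta_s=1-\beta_t=\frac{\Omega(\Omega+v)}{\Omega+2v}=1-\Phi_2(\tau_0+\ell,v).$$
Deleting the classes without mass gives the stated numbers of classes.

**(c)** At the prior $p+\theta(q^1-p)$ we have $\delta d=\theta\ell$, so Theorem 1 gives the upper bound.

For the lower bound, take $\mu=P^s_X$, so that $A=1$ and $a=f_s$. Relabel the classes so that $\operatorname{ess\,inf}f_s(1)=0$, and fix $\zeta>0$. By regularity, there are disjoint sets $E_1,\dots,E_4$ of positive measure whose union $E$ satisfies the following: $\mu(E)\le\zeta$, $f_s(1)\le\zeta$ on $E$, and $f_s(1),f_s(2)$ are bounded away from zero on $E$. Put $\chi_n=\mathbf 1_{E_n}/\mu(E_n)$ and
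$$g=\rho_0(\chi_1-\chi_2)e_1+r(\chi_3-\chi_4)(e_1-e_2),\qquad h_y=(q^1_y-p_y)k^s_y.$$
Both functions are bounded, and $N(h)\le\|h\|_1\le C:=1/\min_yp_y$.

For small $\theta$, the density $b=a+\theta(h+g)$ is nonnegative. It has the required prior, with $\tau=\theta\tau_0$ and $\rho=\theta\rho_0$. Since $g$ vanishes outside $E$,
$$\frac{\beta_t}\theta=\int N(h+g)\ge\int N(h)+\int N(g)-2\int_EN(h)\ge\ell+2\rho_0(1-\zeta)+2r-2C\zeta.$$
Moreover, $B=1+O(\theta)$ uniformly, so $\beta_s=(1+O(\theta))\beta_t$. Let $\theta\to0$ and then $\zeta\to0$, and use $2\rho_0+2r=\tau_0+\rho_0$. ∎

### D. Proof of Theorem 3

Under conditional invariance, $b=\tilde a$ and $\beta_t=\delta d$.

**(a)** Proposition 1 gives $\beta^*/d\le\delta^*$. For $q=p+\theta(e_i-e_j)$, equation (7) gives $\beta_t/d=\delta_{ij}$. As $\theta\downarrow0$, the ratio $B/A$ tends to $1$ uniformly, so $\beta_s/d\to\delta_{ij}$ too. This proves the first claim.

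For the second claim, choose $i\ne j$ with $1-o_{ij}=\kappa$. If $p\to e_l$, then $f_s\to e_l$ almost everywhere, by mutual absolute continuity. For $c\ge3$, take $l\notin\{i,j\}$. Dominated convergence gives $\delta_{ij}\to1+\kappa$, matching Proposition 1. For $c=2$, take $l=j$. Then $\delta_{ij}\to1$, matching the upper bound from (b).

**(b)** Let $S=\{y:w_y>1\}$, so that $d=q(S)-p(S)$. Suppose that $w$ takes two values $w_+>w_-$, and put $\phi=f_s(S)$. By (2) and Jensen's inequality,
$$\beta_t=(w_+-w_-)\,\mathbb E_s[\phi(1-\phi)]\le(w_+-w_-)\,p(S)p(S^c)=d.$$

Now suppose that $w$ takes at least three values. Then it is nonconstant on some $T\in\{S,S^c\}$. Let $\bar w$ be its $p$-average on $T$, and let $\Gamma=\sum_{y\in T}p_y(w_y-\bar w)^2>0$. Since $d<q(S)$, we can choose $\theta\in(\Gamma/q(S),\Gamma/d)$. Put
$$v=(w-\bar w)\mathbf 1_T-\theta\mathbf 1_S.$$
Then $\mathbb E_qv-\mathbb E_pv=\Gamma-\theta d>0$, and
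$$\sum_Sp_yv_y<0=\sum_{S^c}p_yv_y,\qquad \sum_Sq_yv_y\le\Gamma-\theta q(S)<0\le\sum_{S^c}q_yv_y.$$
Hence $\mathrm{Cov}_p(v,\mathbf 1_S)<0$. If $q(S^c)>0$, then also $\mathrm{Cov}_q(v,\mathbf 1_S)<0$.

On the two points $\pm$, let $K_y(\pm)=(1\pm\zeta v_y)/2$, where $0<\zeta<1/\|v\|_\infty$. The point $+$ is more likely under the target than under the source. The first covariance inequality says that $f_s(S)$ is smaller at $+$ than at $-$, and the second says the same of $f_t(S)$. Since $\mathrm{TV}(f_s,f_t)\ge f_t(S)-f_s(S)$,
$$\beta_t\ge d-(\mathbb E_t-\mathbb E_s)f_s(S),\qquad \beta_s\ge d-(\mathbb E_t-\mathbb E_s)f_t(S).$$
So $\beta_t>d$, and also $\beta_s>d$ if $q(S^c)>0$.

If $q(S^c)=0$, choose two classes in $S$ with different weights. Move a small amount of the conditional mass of each to a third point. By continuity, $\beta_t>d$ still holds. We have $\mathrm{TV}(f_s,f_t)\ge f_s(S^c)$ at all three points, strictly at the new one. Thus $\beta_s>p(S^c)=d$. ∎

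### E. Proof of Theorem 4

**Step 1: Convexity.** Fix a link and drop its subscript. Since $D>0$, we have $P_{\sigma'}=1$ and $Q_\sigma>0$. Direct calculation gives
$$\frac{uB}A=Q_{\sigma'}u+\frac{Du^2}A,\qquad \frac{u'A}B=\frac1{Q_\sigma}\Big(P_\sigma u'+\frac{Du'^2}B\Big).\tag{8}$$
These are the only nonlinear expressions in $A\gamma$ and $B\gamma$. The first occurs only if $\sigma$ is diagonal, and the second only if $\sigma'$ is diagonal. In each case the denominator vanishes only at $u=u'=0$. Therefore $A\gamma$ and $B\gamma$ are continuous, convex and positively homogeneous in $(u,u')$.

The polytope $\mathcal P$ is compact. It is nonempty: take $n_{yy}=p_y$ when $q_y>0$, $n_{y0}=p_y$ when $q_y=0$, and all other variables zero. So the minimum in (5) exists.

**Step 2: Pieces.** A *piece* is a collection of amounts of one or two types, regarded as a single point. Its *score* is the pair (source mass, target mass) multiplied by the agreement of its two labeling rules. The score is zero if either mass vanishes. A piece with $n$ units of a single type scores $n(P_\sigma,Q_\sigma)$ if the type is diagonal, and zero otherwise.

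Consider a piece with amounts $u,u'$ of types $(i,j),(i',j')$ such that $D>0$. If its masses $A,B$ are positive, its rules are
$$f_s=\alpha_se_i+(1-\alpha_s)e_{i'},\qquad f_t=\alpha_te_j+(1-\alpha_t)e_{j'},$$
where $\alpha_s=uP_\sigma/A$ and $\alpha_t=uQ_\sigma/B$. A label $0$ always has coefficient zero, and $\alpha_t-\alpha_s=uu'D/(AB)\ge0$. We need two facts.

*(i) If the types form a link, the score is $(A\gamma,B\gamma)$.* Since $j\ne i'$, label $j$ contributes $\alpha_s\mathbf 1_{i=j}$ to the agreement, and label $i'$ contributes $(1-\alpha_t)\mathbf 1_{i'=j'}$. Any further contributing label would equal both $i$ and $j'$. This is impossible, because $i=j$ or $j'=i'$. If $A$ or $B$ vanishes, then every diagonal type in the piece has amount zero, so $\gamma=0$ and the formula still holds.

*(ii) If the types do not form a link, separating them does not increase either coordinate of the total score.* If neither type is diagonal, the new score is zero. Otherwise $j=i'$, and exactly one type is diagonal, because the two types are distinct. If it is $\sigma$, then $f_s=e_j$, and the agreement is at least $\alpha_t\ge\alpha_s$. So the old score is at least $u(P_\sigma,Q_\sigma)$. If it is $\sigma'$, then $f_t=e_j$, and the agreement is at least $1-\alpha_s\ge1-\alpha_t$. So the old score is at least $u'(P_{\sigma'},Q_{\sigma'})$.

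**Step 3: Realizing a feasible point.** Given a point of $\mathcal P$, create one piece for each type and one for each link. A piece with mass in only one domain carries a single label. There, let the undetermined rule be concentrated on another label.

The equality constraints give the priors $p$ and $q$. We check the three kinds of budget.

- For $q_y>0$, the type $(y,y)$ contributes equally to $K^s_y$ and $K^t_y$. Hence $1-\tau_y\ge m_{yy}/p_y\ge1-\bar\tau_y$. For $q_y=0$, we have $\tau_y=0$ by convention.
- Only the types $(0,j)$ contribute more to $B$ than to $\tilde A$. Hence $\rho\le\sum_jm_{0j}\le\bar\rho$.
- A link with distinct source labels $i,i'\in\mathcal Y$ contributes $\min\{u/p_i,u'/p_{i'}\}$ to their overlap. This is at most its charge.

So the domains are admissible. By Step 2, $1-\beta_s=L_s$ and $1-\beta_t=L_t$. This proves "$\ge$" in (5), on a space of the stated form.

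**Step 4: Decomposing arbitrary domains into types.** Now take any admissible pair. At each $x$, put
$$r_y=(\tilde a_y-b_y)_+,\quad s_y=(b_y-\tilde a_y)_+,\quad R=\sum_yr_y,\quad S=\sum_ys_y,\quad H=\max\{R,S\}.$$
With $0/0=0$, define for $w_i>0$
$$g_{ii}=\frac{\min\{\tilde a_i,b_i\}}{w_i},\qquad g_{ij}=\frac{r_is_j}{w_iH}\quad(j\in\mathcal Y\setminus\{i\}),\qquad g_{i0}=\frac{r_i}{w_i}\Big(1-\frac SH\Big).$$
For $w_i=0$, put $g_{i0}=a_i$. Finally, put $g_{0j}=s_j(1-R/H)$. These functions are nonnegative. Using $r_ys_y=0$, we obtain
$$\sum_jg_{yj}=a_y,\qquad \sum_iQ_{iy}g_{iy}=b_y,\qquad \sum_jg_{0j}=(S-R)_+=(B-\tilde A)_+.$$
Also $\int g_{yy}=p_y(1-\tau_y)$ when $q_y>0$. Hence the totals $m_\sigma=\int g_\sigma$ satisfy all the constraints on $m$ in the definition of $\mathcal P$.

**Step 5: Splitting each point.** If $A(x)=0$ or $B(x)=0$, no diagonal type is present. We make each type a separate piece, and the total score is zero.

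Otherwise, put
$$\Delta_\sigma=g_\sigma\Big(\frac{Q_\sigma}B-\frac{P_\sigma}A\Big),\qquad \Lambda=\sum_\sigma(\Delta_\sigma)_+.$$
The $\Delta_\sigma$ sum to zero. Each type with $\Delta_\sigma=0$ forms its own piece. Each pair with $\Delta_\sigma>0>\Delta_{\sigma'}$ forms a piece with amounts
$$u=g_\sigma|\Delta_{\sigma'}|/\Lambda,\qquad u'=g_{\sigma'}\Delta_\sigma/\Lambda.$$
Such a pair has $D>0$, because $Q_\sigma>(B/A)P_\sigma$ and $Q_{\sigma'}<(B/A)P_{\sigma'}$.

The pieces use up every $g_\sigma$ exactly. In each piece, the target mass is $B/A$ times the source mass. Therefore $f_s(x)$ and $f_t(x)$ are mixtures of the rules of the pieces *with the same weights*. By concavity of $O$, the total score is at most $(A,B)\,O(f_s,f_t)$ in both coordinates. By Step 2(ii), this remains true after we separate all pairs that do not form links.

Give each remaining pair the sign with the smaller charge. In case of a tie, or if there is no charge, use $+$. At $x$, the total charge to $\{i,i'\}$ is then at most both $a_i/p_i$ and $a_{i'}/p_{i'}$. Its integral is therefore at most $o_{ii'}$.

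**Step 6: Merging.** All amounts in Step 5 are measurable functions of $x$. Integrate them to obtain $n_\sigma,u_\lambda,u'_\lambda$. By Steps 4 and 5, this is a point of $\mathcal P$. A continuous, convex, positively homogeneous function of an integral is at most the integral of that function. Steps 1, 2 and 5 therefore give
$$L_s\le\int A\,O(f_s,f_t)=1-\beta_s,\qquad L_t\le\int B\,O(f_s,f_t)=1-\beta_t.$$
Hence $\beta^*\le1-\max\{L_s,L_t\}$, which proves "$\le$" in (5). ∎

### F. Proof of Proposition 2

Start from the maximizer of Step 3, and add one new point $x_y$ for each class. Choose $\zeta$ with $0<2\zeta\le\min_{i<j}\bar o_{ij}$. Let $K'_y$ give mass $1-\zeta$ to $x_y$. Spread its remaining mass evenly over the other new points and the one-domain points whose label is not $y$.

In both domains, replace $K_y$ by $(1-\theta)K_y+\theta K'_y$. This multiplies every $\tau_y$ and $\rho$ by $1-\theta$. Each new overlap is at most $(1-\theta)o_{ij}+2\theta\zeta\le\bar o_{ij}$. So the new pair is admissible. Since both priors have at least two positive entries, every point of positive mass now has mass in both domains.

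At the old two-domain points, the rules are unchanged. At an old one-domain point with label $y$, one rule tends to $e_y$ as $\theta\to0$, while the other gives $y$ probability zero. The mass of the new points tends to zero. Hence $\beta^*$ tends to the value in (5). ∎
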